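# The Limits of Sample-Based Testing of k-Modality at Higher Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A real sequence of length $n$ is $k$-modal when its first difference changes sign at most $k$ times. Ron and Rosin showed that, for a fixed distance parameter $\epsilon$, testing this property with one-sided error takes about $\sqrt{kn}$ samples, whether the underlying distribution is uniform or arbitrary. We determine how far their bounds extend when the first difference is replaced by the $d$-th. Writing $\kappa=k+1$, the natural extension is $\kappa^{1/(d+1)}n^{d/(d+1)}$. We prove the following for one-sided error, fixed $d\ge2$, fixed sufficiently small $\epsilon$, and $\kappa$ at most a small constant times $n$.

In the distribution-free model, the natural bound is correct for $d=2$ and false for every $d\ge3$. The complexity becomes $\kappa^{1/r}n^{1-1/r}$ with $r=\Theta(d/\epsilon)$, and $r=1/\epsilon+O(1)$ when $d=3$. Under the uniform distribution, the natural bound is correct for $d\le4$ and false for every $d\ge5$. For $d=5$ the complexity is $\Theta(\kappa^{5/32}n^{27/32})$. When $k$ is constant, all our lower bounds also hold for two-sided error.

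**Keywords and phrases** Sample-based testing, distribution-free testing, $k$-modality, higher-order convexity

## 1 Introduction

Many shape constraints on a sequence $\sigma:[n]\to\mathbb R$ are conditions on the signs of its differences. Let $\nabla\sigma(t)=\sigma(t)-\sigma(t-1)$. Monotonicity and convexity say that $\nabla\sigma\ge0$ and $\nabla^2\sigma\ge0$, respectively, and $k$-modality says that $\nabla\sigma$ changes sign at most $k$ times.

We call $\sigma$ *$k$-modal of order $d$* if $\nabla^d\sigma$ changes sign at most $k$ times, ignoring zeros, and we denote this property by $\mathcal M_{d,k}$. Order 1 is ordinary $k$-modality, and order 2 means having at most $k$ inflection points. Such constraints are classical in nonparametric regression [13]. Throughout, $\kappa=k+1$.

A sample-based tester receives pairs $(x,\sigma(x))$, where the indices are drawn independently from a distribution $p$. It must distinguish sequences that have the property from sequences that are $\epsilon$-far from it with respect to $p$. Ron and Rosin [16] studied one-sided error testing for $d=1$. They obtained the bound $\Theta(\sqrt{\kappa n/\epsilon})$ for uniform $p$. For arbitrary unknown $p$ they obtained bounds within a factor of $O(\log(k+2))$ of $\sqrt{\kappa n}/\epsilon$.

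These results have two notable features. First, the cost is that of collecting about $\kappa$ adjacent pairs of indices. Second, allowing an arbitrary distribution does not affect the dependence on $n$. A $d$-th difference involves $d+1$ adjacent indices, and collecting $\kappa$ such tuples takes about
$$\kappa^{1/(d+1)}\,n^{d/(d+1)}\tag{$*$}$$
samples. This leads to the question we study:

> For which orders $d$ do $(*)$ samples suffice, and how much does the answer depend on the underlying distribution?

### 1.1 Our results

We treat $d\ge2$ and $\epsilon\in(0,1)$ as constants, and the constant factors in our bounds may depend on them. The parameter $k$ may grow with $n$. We measure only the number of samples, and we place no bound on the values of $\sigma$.

**Theorem 1.1.** *There is a distribution-free one-sided error sample-based tester for $\mathcal M_{d,k}$ that uses $O(\kappa^{1/r}n^{1-1/r})$ samples, where*
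$$r=3\ \text{ for } d=2,\qquad r=(2d-5)(\lfloor1/\epsilon\rfloor+1)+5\ \text{ for } d\ge3 .$$

Our main result is that the appearance of $\epsilon$ in the exponent is unavoidable.

**Theorem 1.2.** *Let $d\ge3$ and $\epsilon<1/3$. Let $w$ be the largest odd integer smaller than $1/\epsilon$, and let $r=(d-2)w+3$. There is $c=c(d,\epsilon)>0$ such that, for $\kappa\le cn$, distribution-free sample-based testing of $\mathcal M_{d,k}$ requires $\Omega(\kappa^{1/r}n^{1-1/r})$ samples with one-sided error and $\Omega(n^{1-1/r})$ samples with two-sided error. This holds even for a known distribution that is uniform on a set of $\Omega(n)$ indices.*

For $d\ge3$ and $\epsilon<1/3$, both values of $r$ are within absolute constant factors of $d/\epsilon$. For $d=3$ both lie in $[1/\epsilon+1,\,1/\epsilon+6]$, so for constant $k$ the sample complexity is
$$n^{\,1-\epsilon+\Theta(\epsilon^2)} .$$

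Under the uniform distribution the exponent stays bounded away from 1 as $\epsilon$ decreases, and $(*)$ survives for two more orders.

**Theorem 1.3.** *Let $r^-=r^+=d+1$ for $d\le4$, and for $d\ge5$ let*
$$r^-=d+1+\frac{2\lfloor (d-1)/4\rfloor}{d},\qquad r^+=d+1+\frac{d-1}{2d}.$$
*Under the uniform distribution, $O(\kappa^{1/r^+}n^{1-1/r^+})$ samples suffice for testing $\mathcal M_{d,k}$ with one-sided error. If $\epsilon\le1/(30d)$ and $\kappa\le cn$ for a suitable $c=c(d)>0$, then $\Omega(\kappa^{1/r^-}n^{1-1/r^-})$ samples are necessary. For constant $k$, the lower bound also holds for two-sided error.*

The two bounds match for $d\le4$ and for every $d\equiv1\pmod4$. For the other orders a gap remains, but $r^->d+1$ for all $d\ge5$. The table shows the one-sided error complexity for constant $k$ and small fixed $\epsilon$.

| order $d$ | 1 [16] | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
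| uniform | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ | $n^{27/32}$ |
| distribution-free | $n^{1/2}$ | $n^{2/3}$ | $n^{1-\epsilon+\Theta(\epsilon^2)}$ | $n^{1-\Theta(\epsilon)}$ | $n^{1-\Theta(\epsilon)}$ |

### 1.2 Techniques

Call $f$ *$d$-convex* if $\nabla^df\ge0$. For $d\le2$, partial data extend to a $d$-convex sequence as soon as every $d+1$ of the data points do. This fails for $d=3$, as the following version of an example of Rote (see [7]) shows. Prescribe the value 0 at $x=1,2,3$ and the value $(x-5)^2-1$ at $x=7,8,9$. Every four of these points extend. However, the first three force $f(5)\ge0$ and the last three force $f(5)\le-1$. Our proofs rest on a description of all minimal non-extendable sets.

**The lower bounds.** We make $\nabla^d\sigma$ very large on a set $Z$. Each point of $Z$ then acts as a free parameter with which the sample can be explained. The sample exposes a negative difference only if some window contains more sampled points than parameters.

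In the distribution-free case, the support of $p$ alternates with $Z$, two points of one followed by two points of the other, with an occasional extra support point. The distance to the property is about the density of the extra points. To outnumber the parameters, the sample must contain a whole chain of about $(d-2)/\epsilon$ points.

In the uniform case, the sample may contain $d+1$ adjacent indices anywhere, so we make the negative differences rare. For $d\ge5$, a single negative difference, shielded on both sides by points of $Z$, can force a constant fraction of a long block to be modified.

**The upper bound for the distribution-free case.** We show that inserting a point into a minimal non-extendable set yields a non-extendable set of smaller width. It follows that if all small subsets of the data extend, then the data extend after a periodic deletion. It also follows that two $d$-convex sequences with $2d$ common points can be glued together. Gluing lets us pass from $d$-convexity to general $k$.

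**The upper bound for the uniform case.** For $d\le4$, an inconsistency between two runs of $d$ adjacent indices can be traced to a non-extendable $(d+1)$-tuple that meets one of the runs. For larger $d$ we balance two kinds of evidence: $d+1$ adjacent indices, and $2d$ indices whose positions are flexible.

### 1.3 Related results

For constant $\epsilon$, convexity is testable with $O(\log n)$ queries [14], also in the distribution-free model [2]. For nonnegativity of higher differences, Blais, Raskhodnikova and Yaroslavtsev [5] proved a logarithmic lower bound on the number of non-adaptive queries. Ben-Eliezer [3] gave a logarithmic upper bound through his tester for local properties. We use his idea of repairing an interval from its boundary.

In the sample-based model, the closest work is [16]. Matching and vertex-cover arguments such as the one in Claim 4.3 appear in [8, 9, 16]. Other piecewise properties are treated in [4, 10]. We are not aware of earlier sample-based bounds for $\mathcal M_{d,k}$ with $d\ge3$.

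The extension problem for higher-order convex functions goes back to Popoviciu; see Pinkus and Wulbert [15] and Eliáš and Matoušek [7]. Several of our tools are discrete forms of ideas from spline theory. Fact 3.1 and Claim 3.3 are versions of the Schoenberg–Whitney theorem [17, 11]. The pairing in Lemma 3.5 is analogous to Gale's evenness condition, and its second part is a form of knot insertion [6]. Gluing results in the spirit of Claim 4.2 appear in [1, 12]. We prove everything we use.

### 1.4 Organization

Section 2 fixes notation, and Section 3 describes the minimal non-extendable sets. Sections 4 and 5 contain the upper bounds. The lower bounds are in Section 6, which can be read directly after Section 3. Two standard statements are proved in Appendix A.

## 2 Preliminaries: differences, distances and samples

All intervals are intervals of integers. We assume $n>d$ and $\kappa\le n$, since otherwise every sequence is in $\mathcal M_{d,k}$. Let $T=[d+1,n]$. For $t\in T$, the value $\nabla^df(t)$ depends on the restriction of $f$ to $[t-d,t]$.

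A sequence $f$ *obeys* a sign pattern $\chi:T\to\{\pm1\}$ if $\chi(t)\nabla^df(t)\ge0$ for all $t\in T$. Thus $f\in\mathcal M_{d,k}$ exactly when it obeys a pattern with at most $k$ changes. We say that $f$ is *$d$-convex on an interval $I$* if $\nabla^df(t)\ge0$ whenever $[t-d,t]\subseteq I$. In that case $f|_I$ extends to a $d$-convex sequence on any larger interval, by continuing it with polynomials of degree less than $d$.

The distance between $\sigma$ and $f$ is $p(\{x:\sigma(x)\ne f(x)\})$. The sequence $\sigma$ is *$\epsilon$-far* from a property if its distance from every member exceeds $\epsilon$. A tester must accept members and reject $\epsilon$-far sequences, each with probability at least $2/3$. It has *one-sided error* if it always accepts members. All our testers reject exactly when no member of $\mathcal M_{d,k}$ agrees with the sample.

A *Poisson sample of rate $s$* contains each $x$ independently with probability $1-e^{-sp(x)}$. It is the set of indices seen in $\mathrm{Poi}(s)$ draws. By Markov's inequality, if it leads to rejection with probability at least $4/5$, then $\lceil10s\rceil$ ordinary samples do so with probability at least $2/3$.

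**Definition 2.1.** *A set $S\subseteq[n]$ is* violating *(for $\sigma$) if no $d$-convex sequence agrees with $\sigma$ on $S$.*

By polynomial interpolation, a violating set has at least $d+1$ elements.

**Definition 2.2.** *Consider either all distributions or only uniform ones. A number $r\ge1$ is* sufficient for $\epsilon_0$ *if, whenever $\sigma$ is $\epsilon_0$-far from being $d$-convex, a Poisson sample of rate $O(n^{1-1/r})$ is violating with probability $\Omega(1)$.*

A union of independent Poisson samples is a Poisson sample. Hence this probability can be raised to any constant below 1 by multiplying the rate by a constant.

An *anchor* is a set of $d$ consecutive integers. The next observation holds because any $d+1$ consecutive integers in the union lie within one of the two intervals.

**Observation 2.3.** *Suppose that an interval $I$ ends with the anchor with which an interval $I'$ begins. If $f$ is $d$-convex on $I$ and on $I'$, then it is $d$-convex on $I\cup I'$.*

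## 3 Definitions and observations for higher-order convexity

For $t\in[n]$, let $b_t(x)=\binom{x-t+d-1}{d-1}$ if $x\ge t$, and $b_t(x)=0$ otherwise. On the range $x>t-d$, the sequence $b_t$ is a polynomial of degree $d-1$. The sequences $b_1,\dots,b_d$ span the polynomials of degree less than $d$, and every $f$ is the sum of such a polynomial and $\sum_{t\in T}\nabla^df(t)\,b_t$.

For a nonempty set $C$, its *hull* is $[\min C,\max C]$, and we write
$$J(C)=[\min C+d,\ \max C].$$
If $t\in T\setminus J(C)$, then $b_t$ coincides on $C$ with a polynomial of degree less than $d$.

**Fact 3.1.** *Let $x_1<\dots<x_m$ be in $[n]$, and let $t_1<\dots<t_{m-d}$ satisfy $x_i+d\le t_i\le x_{i+d}$. Then the matrix with columns $b_1,\dots,b_d,b_{t_1},\dots,b_{t_{m-d}}$ and rows $x_1,\dots,x_m$ has a positive determinant.*

**Definition 3.2.** *For $Z\subseteq T$, let $V_Z$ be the span of $\{b_t:t\in[d]\cup Z\}$. A* dependency *is a vector orthogonal to $V_Z$, viewed as a linear functional on sequences. A* $Z$-circuit *is an inclusion-minimal support of a nonzero dependency. A set $C$ is* $Z$-crowded *if $|C|>d+|Z\cap J(C)|$.*

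By linear algebra, a circuit supports a unique dependency up to scaling. Moreover, the dependencies supported in a set are spanned by those of the circuits it contains.

**Claim 3.3.** *The $Z$-circuits are exactly the minimal $Z$-crowded sets. If $C=\{x_1<\dots<x_m\}$ is a $Z$-circuit, then $Z\cap J(C)$ consists of exactly $m-d-1$ points $z_1<\dots<z_{m-d-1}$, and*
$$x_{i+1}+d\ \le\ z_i\ \le\ x_{i+d}\qquad\text{for all } i.\tag{1}$$
*In particular, neither endpoint of $J(C)$ belongs to $Z$.*

Fact 3.1 and Claim 3.3 are proved in Appendix A. For a circuit $C$ as in the claim, let $\lambda_C(f)$ be the determinant with rows $C$ and columns $b_1,\dots,b_d,b_{z_1},\dots,b_{z_{m-d-1}},f$. This is a dependency. If $t\in J(C)\setminus Z$, then by (1) the sorted list of $t$ and the $z_i$ satisfies the condition of Fact 3.1. Therefore
$$\lambda_C(f)=\sum_{t\in J(C)\setminus Z}\lambda_C(b_t)\,\nabla^df(t),\qquad \operatorname{sign}\lambda_C(b_t)=(-1)^{|\{i\,:\,z_i>t\}|}.\tag{2}$$

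Call $Z$ *paired* if each of its maximal runs of consecutive integers has even length.

**Observation 3.4.** *Let $Z$ be paired and let $C$ be a $Z$-circuit. Then $Z\cap J(C)$ is paired, and all coefficients in the sum in (2) are positive. As a vector, $\lambda_C$ is positive at $\max C$ and has sign $(-1)^d$ at $\min C$.*

**Proof.** The endpoints of $J(C)$ are not in $Z$, so $Z\cap J(C)$ is a union of whole runs. Positivity follows from (2). On $C$, the sequence $b_{\max C}$ is the indicator of $\max C$. Also on $C$, the sequence $b_{\min C+d}$ is a polynomial of degree less than $d$ plus $(-1)^d$ times the indicator of $\min C$. Applying $\lambda_C$ to these two sequences gives the two signs. ∎

**Lemma 3.5.** *Let $S$ be a minimal violating set.*

1. *There is a paired set $Z\subseteq J(S)$ such that $S$ is a $Z$-circuit and $\lambda_S(\sigma)<0$.*
2. *For every $X\supseteq S$, the hull of $S$ contains a violating $Z$-circuit $W$ that consists of consecutive elements of $X$. Moreover, $|W|\le|S|$.*

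**Proof.** For Item 1, consider the restrictions to $S$ of all $d$-convex sequences. They form a full-dimensional cone, generated by $\pm b_1,\dots,\pm b_d$ and the $b_t$ with $t\in T$. Since $\sigma|_S$ is outside this cone, there is a facet functional $\mu$ that is nonnegative on the cone and satisfies $\mu(\sigma)<0$. The support of $\mu$ is violating, so it equals $S$.

The kernel of $\mu$ in $\mathbb R^S$ is spanned by generators. Hence it has a basis $\{b_t|_S:t\in[d]\cup Z\}$ with $|Z|=|S|-d-1$. The dependencies supported in $S$ are then the multiples of $\mu$, so $S$ is a $Z$-circuit. Claim 3.3 gives $Z\subseteq J(S)$.

Since $\lambda_S(b_{\max S})>0$, the functional $\mu$ is a positive multiple of $\lambda_S$. By (2), every $t\in J(S)\setminus Z$ has an even number of points of $Z$ to its right. As $\min J(S)\notin Z$, the set $Z$ is paired.

For Item 2, consider the $Z$-circuits $C\subseteq X$ in the hull of $S$ that satisfy $\lambda_C(\sigma)<0$. They are all violating, by Observation 3.4. Choose one of them, $C=\{x_1<\dots<x_m\}$, with the shortest hull. Suppose that some $y\in X\setminus C$ lies in its hull.

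The sets $(C\cup\{y\})\setminus\{x_m\}$ and $(C\cup\{y\})\setminus\{x_1\}$ are crowded, since they have the same size as $C$ and smaller hulls. They therefore contain circuits $C_1$ and $C_2$, respectively.

On the other hand, no subset $B$ of $\{x_2,\dots,x_{m-1},y\}$ is crowded. Indeed, let $x_i$ and $x_j$ be the extreme points of $B\setminus\{y\}$. Then $|B|\le j-i+2$. By (1), $J(B)$ contains $z_{i-1},\dots,z_{j-d}$, so $d+|Z\cap J(B)|\ge j-i+2$. It follows that $x_1\in C_1$ and $x_m\in C_2$.

The dependencies supported in $C\cup\{y\}$ form a space of dimension at most two, so $\lambda_C=\alpha\lambda_{C_1}+\beta\lambda_{C_2}$. Comparing signs at $x_1$ and $x_m$ by Observation 3.4 gives $\alpha,\beta>0$. Hence $\lambda_{C_1}(\sigma)<0$ or $\lambda_{C_2}(\sigma)<0$, contradicting the choice of $C$.

So we may take $W=C$. Finally, $|W|=d+1+|Z\cap J(W)|\le|S|$. ∎

## 4 The upper bound for distribution-free testing

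In this section we prove Theorem 1.1. The reduction in Section 4.3 is also used for the uniform distribution.

### 4.1 Structural claims

**Claim 4.1.** *Let $d\ge3$, let $h\ge2$ be an integer, and let $r=(2d-5)h+5$. If $X$ has no violating subset of size at most $r$, then $X$ has a non-violating subset of weight at least $(1-1/h)\,p(X)$.*

**Proof.** Delete every $h$-th element of $X$, choosing the offset that deletes the least weight. Suppose that the remainder contains a minimal violating set $S=\{x_1<x_2<\cdots\}$. Take $Z=\{z_1<z_2<\cdots\}$ and $W=\{w_1<\dots<w_m\}\subseteq X$ from Lemma 3.5. By assumption, $m>r$.

Write $Z\cap J(W)=\{z_a,\dots,z_e\}$, where $e-a+1=m-d-1>0$. This set is paired, so $z_{a+1}=z_a+1$ and $z_e=z_{e-1}+1$. Applying (1) to both $S$ and $W$, we get
$$x_{a+d}\ge z_a\ge w_3+d-1>w_3,\qquad x_{e+1}\le z_e-d\le w_{m-2}+1-d<w_{m-2}.$$
Thus $S$ contains at least $e-a-d+2=m-2d$ of the $m-6$ points $w_4,\dots,w_{m-3}$. So at most $2d-6$ of these points were deleted. But they are at least $(2d-5)h$ consecutive elements of $X$, so at least $2d-5$ of them were deleted, a contradiction. ∎

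**Claim 4.2.** *Let $F$ and $G$ be $d$-convex on an interval $I$, and suppose that they agree on a set $Y\subseteq I$ of size $2d$. Then some sequence that is $d$-convex on $I$ equals $F$ to the left of $\min Y$ and equals $G$ to the right of $\max Y$.*

**Proof.** After extending $F$ and $G$ if necessary, let $A$ and $A'$ be the anchors immediately before and after the hull of $Y$. Let $\phi$ equal $F$ up to $\max Y$ and $G$ afterwards.

Suppose that $A\cup A'$ is violating for $\phi$. Lemma 3.5 gives a violating set of at most $2d$ consecutive elements of $A\cup Y\cup A'$. This set misses $A$ or $A'$, so $\phi$ agrees on it with $G$ or with $F$, a contradiction.

Hence some $d$-convex sequence agrees with $F$ on $A$ and with $G$ on $A'$. Use this sequence on the hull of $Y$, and apply Observation 2.3. ∎

### 4.2 Probabilistic claims

**Claim 4.3.** *Consider all distributions. If $d=2$, then $r=3$ is sufficient for every $\epsilon_0>0$. If $d\ge3$ and $h\ge2$ is an integer, then $r=(2d-5)h+5$ is sufficient for every $\epsilon_0>1/h$.*

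**Proof.** Let $\eta=\epsilon_0$ if $d=2$, and $\eta=\epsilon_0-1/h$ otherwise. Let $\sigma$ be $\epsilon_0$-far from being $d$-convex. Every set $U$ that meets all violating sets of size at most $r$ has $p(U)>\eta$. For $d\ge3$ this follows from Claim 4.1 with $X=[n]\setminus U$. For $d=2$ it holds because the piecewise linear interpolant of $\sigma$ on $[n]\setminus U$ is convex.

Put $\delta=\eta/(2n)$, and give each $x$ a supply of $\lfloor p(x)/\delta\rfloor$ tokens. As long as possible, choose a violating set of size at most $r$ whose points all have tokens left, and take one token from each point. Suppose this stops after $M$ steps. The points left without tokens form a set $U$ as above, of weight at most $\delta(rM+n)$. Hence $M\ge n/r$.

Let $s=n^{-1/r}/\delta$, and mark each token independently with probability $1-e^{-s\delta}\ge n^{-1/r}/2$. A Poisson sample of rate $s$ can be coupled to contain every point that has a marked token. The $M$ groups of tokens are disjoint, so one of them is fully marked with probability at least $1-\exp(-2^{-r}/r)$. ∎

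The next claim turns agreement with a sample into closeness. For an interval $I$ and $\xi\in\{\pm1\}$, let $D_\xi(I)$ be the minimum of $p(\{x\in I:F(x)\ne\sigma(x)\})$ over all $F$ such that $\xi F$ is $d$-convex. A pattern $\chi$ *has sign $\xi$ on $I$* if it equals $\xi$ throughout $T\cap[\min I,\max I+d]$. Define
$$\mathrm{cost}_\chi(I)=\begin{cases}0&\text{if }|I|=1,\\ D_\xi(I)&\text{if $|I|>1$ and $\chi$ has sign $\xi$ on }I,\\ p(I)&\text{otherwise.}\end{cases}$$

**Claim 4.4.** *Fix $\eta>0$ and a partition of $[n]$ into $K$ intervals. Let $Q$ be a Poisson sample of rate $s\ge C(d,\eta)K$, for a suitable constant $C(d,\eta)$. With probability at least $9/10$, the following holds for all patterns $\chi$ simultaneously. If a sequence obeying $\chi$ agrees with $\sigma$ on $Q$, then $\sigma$ is within distance $\eta+\sum_I\mathrm{cost}_\chi(I)$ of a sequence obeying $\chi$.*

**Proof.** Let $R=\lceil4/\eta\rceil$ and $m=2dR$. For each pair $(I,\xi)$, fix a sequence $F$ attaining $D_\xi(I)$, and let $P$ be the set of points of $I$ where $F=\sigma$. Call $x\in P\setminus Q$ *marginal* if fewer than $m$ points of $P\cap Q$ lie to its left, or fewer than $m$ lie to its right.

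When we scan points of weights $p_1,p_2,\dots$, the expected weight passed before reaching a sampled point is
$$\sum_jp_je^{-s(p_1+\dots+p_j)}\le\int_0^\infty e^{-su}\,du=1/s .$$
Apply this $m$ times from each end of each $P$. The expected total marginal weight, over all pairs $(I,\xi)$, is at most $4Km/s$. For $s\ge80Km/\eta$, this weight is at most $\eta/2$ with probability at least $9/10$. Assume that this event occurs.

Let $G$ obey $\chi$ and agree with $\sigma$ on $Q$. We modify $G$ one interval at a time. If $I$ is a singleton, or if $\chi$ has no sign on $I$, we change nothing. The error on $I$ is then at most its cost plus marginal weight.

Otherwise $\chi$ has some sign $\xi$ on $I$, and we use the corresponding $F$ and $P$. If $|P\cap Q|<2m$, then all of $P\setminus Q$ is marginal, and again no change is needed.

If $|P\cap Q|\ge2m$, split the first $m$ points of $P\cap Q$ into $R$ consecutive groups of size $2d$. One group $Y_1$ has a hull of weight at most $p(I)/R$. Choose $Y_2$ in the same way among the last $m$ points. Both $\xi F$ and $\xi G$ are $d$-convex on $[\min I-d,\max I+d]\cap[n]$. By Claim 4.2, we can switch from $G$ to $F$ across $Y_1$, and back to $G$ across $Y_2$.

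The new sequence obeys $\chi$ and is unchanged outside $I$. Inside $I$, it differs from $\sigma$ only on $I\setminus P$, on marginal points, and on the two hulls. Over all intervals, the hulls have total weight at most $2/R\le\eta/2$. ∎

### 4.3 From d-convexity to k sign changes

**Lemma 4.5.** *Consider either all distributions or only uniform ones. If $r$ is sufficient for some $\epsilon_0<\epsilon$, then $\mathcal M_{d,k}$ has a one-sided error tester that uses $O(\kappa^{1/r}n^{1-1/r})$ samples.*

**Proof.** Let $\eta=(\epsilon-\epsilon_0)/4$. Greedily partition $[n]$ into $K=O(\kappa)$ intervals of length at most $\lceil n/\kappa\rceil$, each of which is a singleton or has weight at most $\eta/(d\kappa)$. Take a Poisson sample $Q$ of rate $s=C\kappa(n/\kappa)^{1-1/r}$, where $C$ is a large constant.

Call $I$ *light* if $p(I)<\eta/K$. Call $I$ *missed* if it is not light and, for some $\xi$, we have $D_\xi(I)>\epsilon_0p(I)$ although $Q\cap I$ is not violating for $\xi\sigma$.

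If $I$ is not light, then $Q\cap I$ is a Poisson sample of rate $sp(I)\ge s\eta/K$ from the conditional distribution on $I$. This distribution is uniform if $p$ is. Since $r$ is sufficient, for large $C$ each interval is missed with probability at most $\eta/10$. Hence, with probability at least $4/5$, the missed intervals have total weight at most $\eta$ and the conclusion of Claim 4.4 holds.

Suppose that this happens and that the tester accepts. Then some sequence agrees with $\sigma$ on $Q$ and obeys a pattern $\chi$ with at most $k$ changes. There are at most $dk$ intervals on which $\chi$ has no sign, and their total cost is at most $\eta$. The light and missed intervals together cost at most $2\eta$. Every other interval costs at most $\epsilon_0p(I)$. By Claim 4.4, $\sigma$ is within distance $\epsilon_0+4\eta=\epsilon$ of $\mathcal M_{d,k}$. ∎

**Proof of Theorem 1.1.** Combine Claim 4.3 and Lemma 4.5. For $d=2$ take $\epsilon_0=\epsilon/2$. For $d\ge3$ take $h=\lfloor1/\epsilon\rfloor+1$ and any $\epsilon_0\in(1/h,\epsilon)$. ∎

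## 5 The upper bound for testing under the uniform distribution

By Lemma 4.5, the upper bound in Theorem 1.3 follows once we show that $r^+$ is sufficient for every $\epsilon_0>0$. Lemmas 5.2 and 5.3 establish this.

Throughout this section, $p$ is uniform and $\sigma$ is $\epsilon_0$-far from being $d$-convex. We may assume that $n$ is large, because for bounded $n$ the sample is all of $[n]$ with constant probability. Put $\rho=n^{-1/r^+}$. A Poisson sample of rate $\rho n$ contains each index independently with probability between $\rho/2$ and $\rho$.

**Claim 5.1.** *Let $d\le4$, and let $A,A'$ be anchors whose union is violating. Then the hull of $A\cup A'$ contains a violating set of size $d+1$ that meets $A\cup A'$.*

**Proof.** Take a minimal violating set $S\subseteq A\cup A'$, and take $Z$ from Lemma 3.5. The size of $Z$ is even and at most $d-1\le3$. If $Z=\emptyset$, then $S$ is the required set.

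Otherwise $Z=\{z,z+1\}$ and $d\ge3$. Let $Y=[z-d+2,z-1]$, which has $d-2$ elements. Take $W=\{w_1<w_2<\cdots\}$ from Lemma 3.5 with $X=S\cup Y$. Its size is $d+1$ or $d+3$.

If the size is $d+3$, then (1) gives $w_3\le z-d+1$ and $w_{d+1}\ge z$. So $Y$ is contained in the $d-3$ elements of $W$ that lie strictly between $w_3$ and $w_{d+1}$, which is impossible. Hence $|W|=d+1>|Y|$, and $W$ meets $S$. ∎

**Lemma 5.2.** *For $d\le4$, the value $r^+=d+1$ is sufficient.*

**Proof.** Partition $[n]$ into $K=O(\rho n)$ intervals of length at most $1/\rho$. Let $U$ be the union of the hulls of all violating $(d+1)$-sets that lie within a single interval.

*Case 1: $|U|\le\epsilon_0n/(4d)$.* Cut each interval $I$ into anchors, leaving over fewer than $d$ points. By Claim 5.1, any two anchors of $I$ that avoid $U$ have a non-violating union. By Observation 2.3, a single $d$-convex sequence agrees with $\sigma$ on all these anchors. Therefore
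$$\sum_ID_{+1}(I)\le\frac{d|U|+dK}{n}\le\frac{\epsilon_0}2 .$$
Apply Claim 4.4 with $\chi\equiv1$ and $\eta=\epsilon_0/2$. It shows that a sample of rate $O(K)$ is violating with probability at least $9/10$.

*Case 2: $|U|>\epsilon_0n/(4d)$.* Choosing hulls greedily by decreasing length, we find disjoint hulls of total length at least $|U|/3$. Let $H$ be one of them, the hull of a violating $(d+1)$-set $C$.

By Lemma 3.5, each $y\in H\setminus C$ forms a violating set together with $C\setminus\{\min C\}$ or with $C\setminus\{\max C\}$. So one of these two $d$-sets is completed to a violating set by at least $1+(|H|-d-1)/2\ge|H|/(d+1)$ points of $H$. Since $\rho|H|\le1$, the sample contains a violating subset of $H$ with probability $\Omega(\rho^{d+1}|H|)$.

These events are independent for the different hulls, and their probabilities sum to $\Omega(\rho^{d+1}n)=\Omega(1)$. ∎

**Lemma 5.3.** *For $d\ge5$, the value $r^+=d+1+\frac{d-1}{2d}$ is sufficient.*

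**Proof.** Let $L=\lfloor\rho^{-(d-1)/(2d)}\rfloor$ and $m=\lfloor(n-d)/L\rfloor$. These parameters satisfy
$$m\rho^{d+1}=\Theta(1),\qquad m(\rho L)^{2d}=\Theta(1),\qquad\rho L\le1.\tag{3}$$
Consider the anchors $A_j=[jL+1,jL+d]$ for $0\le j\le m$. A *segment* is the hull of two successive anchors. It is *clean* if $\sigma$ is $d$-convex on it.

Suppose that at least $\epsilon_0m/10$ segments are not clean. Then there are $\Omega(m)$ disjoint violating sets of size $d+1$, and we are done by (3). So assume that there are fewer.

Call an anchor *good* if it belongs to two clean segments. Take a maximal collection of disjoint pairs of good anchors such that the union of each pair is violating.

This collection has at least $\epsilon_0m/10$ pairs. Otherwise, join successive unpaired good anchors by $d$-convex sequences, using $\sigma$ itself when the two anchors bound a segment. By Observation 2.3, this gives a $d$-convex sequence that equals $\sigma$ on all but $0.8\epsilon_0m+4$ segments. For large $n$, this contradicts the distance of $\sigma$.

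Fix a pair $A_i,A_j$ with $i<j$, and let $\ell=\lfloor(L-d)/2\rfloor$. Let $P$ be the $\ell$ points that follow $A_i$, and let $P'$ be the $\ell$ points that precede $A_j$. Over all pairs, these sets are disjoint.

Take any $Y\subseteq P$ and $Y'\subseteq P'$, each of size $2d$. Lemma 3.5 gives a violating set $W$ of at most $2d$ consecutive elements of $A_i\cup Y\cup Y'\cup A_j$. If $W$ met $A_i$, it would lie in $A_i\cup Y$, and hence in a clean segment. The same holds for $A_j$. So $Y\cup Y'$ contains a violating set of size $2d$.

A constant fraction of the $4d$-subsets of $P\cup P'$ have the form $Y\cup Y'$. By double counting, a constant fraction of the $2d$-subsets of $P\cup P'$ are violating. The sample meets $P\cup P'$ in exactly $2d$ points with probability $\Omega((\rho L)^{2d})$, and conditioned on this the intersection is a uniformly random $2d$-subset. The pairs are independent, so (3) completes the proof. ∎

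## 6 The lower bounds

In this section we prove Theorem 1.2 and the lower bound of Theorem 1.3.

### 6.1 Hiding negative differences

Each construction is specified by disjoint sets $Z,N\subseteq T$ and a set $X\subseteq[n]$. The distribution $p$ is uniform on $X$. For $u\in\mathbb R^{[d]\cup Z}$, define
$$\tau_u=\sum_{t\in[d]\cup Z}u_tb_t,\qquad\sigma_u=\tau_u-\sum_{t\in N}b_t .$$
Thus $\nabla^d\sigma_u(t)$ equals $u_t$ on $Z$, equals $-1$ on $N$, and vanishes elsewhere. If $u\ge0$, then $\tau_u$ is $d$-convex.

A set $Q$ *exposes* $t\in N$ if it contains a $Z$-circuit $C$ with $t\in J(C)$. We will use the fact that $s$ samples contain a given set of $j$ points with probability at most $(s/|X|)^j$.

**Lemma 6.1.** *Suppose that $\sigma_u$ is $\epsilon$-far from $\mathcal M_{d,k}$ whenever all entries of $u$ are sufficiently large. Let $E$ be the expected number of points of $N$ exposed by $s$ samples. If $E\le\kappa/4$, then no one-sided error tester uses at most $s$ samples. If $E\le1/4$, then no two-sided error tester does.*

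**Proof.** Let $Q$ be the set of sampled indices, and let $N_Q$ be the set of points it exposes. If $t\in N\setminus N_Q$, then by (2) every dependency supported in $Q$ vanishes on $b_t$. So $b_t$ agrees on $Q$ with a member of $V_Z$. Hence there is a vector $v_Q$, independent of $u$, such that
$$\sigma_u=\tau_{u-v_Q}-\sum_{t\in N_Q}b_t\qquad\text{on }Q.\tag{4}$$

There are finitely many sets $Q$, so for large $u$ all the vectors $u-v_Q$ are positive. The right-hand side of (4) then belongs to $\mathcal M_{d,2|N_Q|}$. If $E\le\kappa/4$, then by Markov's inequality $2|N_Q|\le k$ with probability at least $1/2$. In that event a one-sided error tester must accept the far sequence $\sigma_u$.

For two-sided error, draw the entries of $u$ independently and uniformly from $[M,2M]$. Fix sampled indices for which $N_Q=\emptyset$. By (4), the total variation distance between $\sigma_u|_Q$ and $\tau_u|_Q$ is at most that between $u-v_Q$ and $u$, which tends to 0 as $M\to\infty$. If $E\le1/4$, the labeled samples of $\tau_u$ and $\sigma_u$ are therefore at distance at most $1/4+o(1)$. A tester requires distance at least $1/3$. ∎

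### 6.2 The distribution-free case

Write $w=2\ell+1$, so that $\ell\ge1$. Let $m=\lfloor n/(d+5)\rfloor$ and $a_i=i(d+5)$. For $0\le i<m$, define the *cell*
$$X_i=\begin{cases}\{a_i+1,\ a_i+2,\ a_i+3\}&\text{if $\ell$ divides }i,\\ \{a_i+1,\ a_i+2\}&\text{otherwise.}\end{cases}$$
Set
$$X=\bigcup_{i=0}^{m-1}X_i,\qquad Z=\bigcup_{i=1}^{m-1}\{a_i-1,\ a_i\},\qquad N=T\setminus Z .$$
The set $Z$ is paired. If $C\subseteq X$ starts in cell $i$ and ends in cell $j$, then
$$|Z\cap J(C)|=2(j-i).\tag{5}$$

**Claim 6.2.** *Every $Z$-circuit contained in $X$ has at least $r=(d-2)w+3$ points.*

**Proof.** By (5) and Claim 3.3, a circuit that runs from cell $i$ to cell $j$ has $d+1+2(j-i)$ points. At least $d-1$ of these $j-i+1$ cells must therefore have three points. Hence $j-i\ge(d-2)\ell$, and the circuit has at least $d+1+2(d-2)\ell=r$ points. ∎

**Claim 6.3.** *If all entries of $u$ are sufficiently large, then the distance of $\sigma_u$ from $\mathcal M_{d,k}$ is at least $1/w-d\kappa/(2m)$.*

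**Proof.** Let $F\in\mathcal M_{d,k}$. Partition $[n]$ into at most $\kappa$ intervals, on each of which $F$ or $-F$ is $d$-convex. Fix such an interval $I$, and let $P$ be the set of points of $X\cap I$ where $F=\sigma_u$. We show that $|P|\le d+|Z\cap I|$.

Suppose that $F$ is $d$-convex on $I$. If $P$ contained a $Z$-circuit $C$, then (2) and Observation 3.4 would give $\lambda_C(F)\ge0>\lambda_C(\sigma_u)$. This is impossible, since $F=\sigma_u$ on $C$. So $P$ is not crowded, and the bound follows.

Suppose that $-F$ is $d$-convex on $I$, and that $P$ contains a set $C$ of $d+1$ points. Then $C$ is an $\emptyset$-circuit. Its functional is a combination of the values $\nabla^df(t)$, $t\in J(C)$, with positive coefficients, so it is nonpositive on $F$. Since $d+1>3$, the set $C$ meets two cells, and hence $J(C)$ meets $Z$. For large $u$, the functional is therefore positive on $\sigma_u$. This contradiction shows that $|P|\le d$.

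Summing over the intervals, $F$ agrees with $\sigma_u$ on at most $d\kappa+2m$ points of $X$. Since $|X|\ge2m+m/\ell$, the claim follows. ∎

**Proof of Theorem 1.2.** Since $1/w>\epsilon$, Claim 6.3 shows that for $\kappa\le cn$ and large $u$, the sequence $\sigma_u$ is $\epsilon$-far from $\mathcal M_{d,k}$.

By (5), a circuit of size $j$ in $X$ spans at most $j$ cells. So for each $t$, there are $2^{O(j)}$ such circuits $C$ with $t\in J(C)$. Let $\rho=s/|X|=\Theta(s/n)$. If $\rho$ is below a small constant, Claim 6.2 gives
$$E\le n\sum_{j\ge r}2^{O(j)}\rho^j=O(n\rho^r).$$
For a small constant $\gamma>0$, this is at most $\kappa/4$ when $s\le\gamma\kappa^{1/r}n^{1-1/r}$, and at most $1/4$ when $s\le\gamma n^{1-1/r}$. Lemma 6.1 completes the proof. ∎

### 6.3 The uniform case

For $d\le4$, let $v=2$ and $\theta=0$. For $d\ge5$, let $v=2\lfloor(d-1)/4\rfloor$ and $\theta=v/d$, and note that $2v\le d-1$. In both cases $v$ is even, $2\le v\le d$, $r^-=d+1+\theta$, and
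$$v+1+d(1-\theta)\ge d+1,\qquad(d+1+2v)(1-\theta)\ge d+1.\tag{6}$$

Put
$$\rho_0=(\kappa/n)^{1/r^-},\qquad L=20d\,\lceil\rho_0^{-\theta}\rceil .$$
For $\kappa\le cn$ we have $n/L\ge4\kappa$. Cut $[n]$ into $\lfloor n/L\rfloor$ *blocks* $[iL+1,(i+1)L]$ and a remainder. Let $X=[n]$, let $N$ be the set of block centers $iL+L/2$, and let
$$Z=\{t\pm j:\ t\in N,\ 1\le j\le v\}.$$
For example, when $d=5$ the differences in a block read $0,\dots,0,+,+,-1,+,+,0,\dots,0$, where each $+$ is a large number.

**Claim 6.4.** *If all entries of $u$ are at least 1, then $\sigma_u$ is $1/(30d)$-far from $\mathcal M_{d,k}$.*

**Proof.** Let $F\in\mathcal M_{d,k}$. On all but at most $k$ blocks, $F$ or $-F$ is $d$-convex. We show that in each such block, $F$ differs from $\sigma_u$ on at least $L/(20d)$ points. There are at least $3n/(4L)$ such blocks, so the distance is at least $3/(80d)>1/(30d)$.

For $d\le4$ we have $L=20d$. One disagreement is forced, because $\nabla^d\sigma_u$ takes both signs within the block.

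For $d\ge5$, cut each of the first and last quarters of the block into $L/(4d)$ anchors. It suffices to show that $F$ cannot equal $\sigma_u$ both on an anchor $A$ of the first quarter and on an anchor $A'$ of the last. If it did, then summation by parts would give
$$\sum_{t\in J(A\cup A')}q(t)\,\nabla^dF(t)=\sum_{t\in J(A\cup A')}q(t)\,\nabla^d\sigma_u(t)$$
for every polynomial $q$ of degree less than $d$.

For $q=1$ the right-hand side is positive, so $-F$ is not $d$-convex on the block. Now let $t_0$ be the center of the block, and take
$$q(t)=\prod_{j=1}^v\big((t-t_0)^2-j^2\big).$$
This polynomial has degree $2v<d$. Since $v$ is even, it is nonnegative on the integers and positive at $t_0$. The right-hand side equals $-q(t_0)<0$, so $F$ is not $d$-convex on the block either, a contradiction. ∎

**Claim 6.5.** *Let $s\le\gamma\rho_0n$, where $\gamma>0$ is sufficiently small. Then each $t\in N$ is exposed with probability $O(\gamma\rho_0^{d+1})$, where the hidden constant depends only on $d$.*

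**Proof.** Let $C$ be a $Z$-circuit with $t\in J(C)$. The endpoints of $J(C)$ are not in $Z$. So each of the two runs of $Z$ adjacent to $t$ is either contained in $J(C)$ or disjoint from it. Claim 3.3 leaves three cases.

- *Neither run is contained in $J(C)$.* Then $J(C)=\{t\}$ and $C=[t-d,t]$.
- *Exactly one run is contained in $J(C)$.* Then $|C|\ge d+1+v$. If it is the right run, then $\min C=t-d$, and (1) forces $C\supseteq[t-d,t-d+v]$. If it is the left run, then $\max C=t$, and (1) forces $C\supseteq[t-v,t]$. So $C$ consists of $v+1$ prescribed points and at least $d$ further points.
- *Both runs are contained in $J(C)$.* Then $|C|\ge d+1+2v$.

The interval $J(C)$ contains fewer than $|C|$ points of $Z$, and every block meets $Z$. So $C$ lies within distance $O(|C|L)$ of $t$. In the last two cases, let $j$ be the number of non-prescribed points of $C$. Then $|C|=O(j)$, so these points can be chosen in at most $\binom{O(jL)}{j}\le(\beta L)^j$ ways, for a constant $\beta$. With $\rho=s/n$, the probability of exposure is at most
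$$\rho^{d+1}+2\rho^{v+1}\sum_{j\ge d}(\beta\rho L)^j+\sum_{j\ge d+1+2v}(\beta\rho L)^j .$$
Since $\rho L\le40d\gamma\rho_0^{1-\theta}$, for small $\gamma$ each sum is at most twice its first term. The claim now follows from (6). ∎

**Proof of Theorem 1.3, lower bound.** For $s\le\gamma\rho_0n=\gamma\kappa^{1/r^-}n^{1-1/r^-}$, Claim 6.5 gives
$$E=O\!\Big(\frac nL\,\gamma\rho_0^{d+1}\Big)=O\big(\gamma n\rho_0^{\,d+1+\theta}\big)=O(\gamma\kappa).$$
For a small constant $\gamma$ this is at most $\kappa/4$. If $k$ is constant, it can be made at most $1/4$. The lower bounds follow from Claim 6.4 and Lemma 6.1. ∎

## A Proofs of Fact 3.1 and Claim 3.3

**Proof of Fact 3.1.** Let $B$ be the $n\times n$ lower triangular all-ones matrix. Then $b_t$ is column $t$ of $B^d$. The minor of $B$ with increasing column indices $y$ and increasing row indices $y'$ equals 1 if
$$y_1\le y_1'<y_2\le y_2'<\dots<y_m\le y'_m,$$
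and it equals 0 otherwise.

Let $c=(1,\dots,d,t_1,\dots,t_{m-d})$. By the Cauchy–Binet formula, our determinant counts the chains $c=y^0,y^1,\dots,y^d=x$ in which successive tuples interlace in this way. The hypothesis gives $c_i\le x_i$ and $x_i+d\le c_{i+d}$. So one such chain is
$$y^j_i=\min\{x_i,\ c_{i+j}-j\},$$
where $c_l=\infty$ for $l>m$. ∎

**Proof of Claim 3.3.** The restriction of $V_Z$ to a set $C$ has dimension at most $d+|Z\cap J(C)|$. So a crowded set supports a nonzero dependency.

Conversely, suppose that $C=\{x_1<\dots<x_m\}$ has no crowded subset. We show that it supports no nonzero dependency. For $m\le d$, this follows from polynomial interpolation. For $m>d$, choose $t_1,\dots,t_{m-d}$ greedily: $t_i$ is the least element of $Z$ that is at least $x_i+d$ and, if $i>1$, exceeds $t_{i-1}$.

Suppose that $j$ is the first index for which $t_j$ does not exist or exceeds $x_{j+d}$. Let $i\le j$ be the largest index such that $i=1$ or $t_{i-1}<x_i+d$. Then $Z\cap[x_i+d,x_{j+d}]=\{t_i,\dots,t_{j-1}\}$, so $\{x_i,\dots,x_{j+d}\}$ is crowded, a contradiction. Hence the greedy choice succeeds, and Fact 3.1 shows that $V_Z$ restricts onto $\mathbb R^C$. This proves that the circuits are the minimal crowded sets.

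Finally, let $C=\{x_1<\dots<x_m\}$ be a minimal crowded set, so that $|Z\cap J(C)|\le m-d-1$. Fix $1\le i\le m-d-1$. The prefix $\{x_1,\dots,x_{i+d}\}$ is not crowded, so at least $i$ points of $Z\cap J(C)$ are at most $x_{i+d}$. This gives both $|Z\cap J(C)|=m-d-1$ and $z_i\le x_{i+d}$. The suffix $\{x_{i+1},\dots,x_m\}$ is not crowded either, so at least $m-i-d$ points of $Z\cap J(C)$ are at least $x_{i+1}+d$. This gives $z_i\ge x_{i+1}+d$. ∎
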